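# Fair Cooperative Bandit Learning on Networks with Learnable Time-Varying Data Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge servers that share sensors can equalize their data rates by taking turns, but this can fail once the rates change over time. We study $M$ servers on a known connected network of diameter $D$, with shared random bits and unrestricted messages between neighbors. The mean rates are an unknown function of a public, time-varying context. This function lies in a known finite class $\mathcal F$, and we write $L=1+\ln|\mathcal F|$. We show that fairness regret far below $\sqrt T$ is possible over $T$ slots without collisions and without changing which sensors are polled. If the environment does not observe which server polls which sensor, we obtain expected fairness regret $O(M\sqrt{L\log 2D})$ on every connected network. If it does observe this, we obtain $O(M^{3/4}T^{1/4})$ plus a term of order $M\sqrt{DL}$ up to logarithms. We also prove that $M^{3/4}T^{1/4}$ is unavoidable for a class of $2^M$ models and large $T$, even with a central controller, unless the reward regret has order at least $M^{1/4}T^{3/4}$.

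## I. Introduction

In an Internet of Things (IoT) system, edge servers collect data from sensors over channels of unknown quality. A server polls one sensor per slot, and servers that poll the same sensor collide. The servers therefore have two tasks: to find the best sensors, and to divide them so that no server falls behind.

Chen, Cai, Zhang and Yu [1] formulate this as a multiplayer multi-armed bandit (MMAB) on a network. They measure the second task by the *fairness regret*, the total absolute deviation of the servers' cumulative mean rewards from their average. Their DC-ULCB algorithm rotates the servers through the best sensors, and they give logarithmic bounds for stationary rates.

Rotation is fair because a sensor is worth the same whenever it is polled. In practice, rates depend on load, interference and time of day. If two sensors alternate between the means $(1,0)$ and $(0,1)$, two servers that exchange sensors in every slot have fairness regret $T$. The obvious repairs stop at $\sqrt T$. Independent random assignments fluctuate by that amount, and so does the noise in a server's observed total. Balancing all candidate models at once is online vector balancing, where an adaptive adversary forces order $\sqrt T$ in two dimensions [9]. Is small fairness regret then only a consequence of stationarity?

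We show that it is not. We assume that the rates follow an unknown model from a known finite class, given a context that all servers see. We also assume that the servers know the network, share a random seed, and can send messages of any length. The best achievable fairness then depends on whether the environment is *anonymous* or *reactive*. An anonymous environment may respond to which sensors were polled. A reactive one may also respond to who polled them.

With $L=1+\ln|\mathcal F|$ and network diameter $D$, the contributions are the following.

(i) For anonymous environments, the BalNet algorithm has expected fairness regret at most $37M\sqrt{L\log_2(2D)}$ (Theorem 1). For a fixed class this does not grow with $T$.

(ii) For reactive environments, the DR-Ledger algorithm has expected fairness regret $O(M^{3/4}T^{1/4})+\tilde O(M\sqrt{DL})$ (Theorem 2). The leading term involves neither the network nor the model class.

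(iii) The order $M^{3/4}T^{1/4}$ is optimal for a class of $2^M$ models and large $T$, among algorithms with reward regret below $cM^{1/4}T^{3/4}$ (Theorem 3). For worst-case classes with $L\le T$, bound (i) is optimal up to its $\sqrt{\log 2D}$ factor among algorithms that give up no reward (Theorem 4).

Both algorithms work on top of any rule that chooses $M$ sensors from observations delayed by $D$ slots. They add nothing to its reward regret.

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV presents the algorithms and their guarantees, and Sec. V the lower bounds. Sec. VI concludes. The proofs are in the appendices.

## II. Related Work

Fairness by time sharing in MMAB goes back to [2] and was developed in [3]. Cooperation over a graph with collisions is studied in [4], and [1] combines the two. Max-min fairness with player-dependent means is treated in [5]; see [6] for a survey. The fairness guarantees in [1]–[3], [5] assume stationary means. For contextual problems, [7] and [8] obtain bounds of order $\sqrt T$ for other fairness objectives.

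With known values, our problem is one of online discrepancy. The rate is $\sqrt T$ against adaptive adversaries [9] and polylogarithmic against oblivious ones [10], [11], with consequences for envy minimization [12]. In [13] an inaccurate value is seen before each allocation and the exact value after it. Our servers never see the values that they must balance. To our knowledge, the $T^{1/4}$ rate for this kind of feedback is new.

Several of our tools are borrowed. Coupling three lazy walks into one sign is due to Aden-Ali [14], and compactly supported versions appear in [15]. Signs that balance a covariate while remaining nearly uncorrelated come from experimental design [16], [17]. Lemma 2 is a scalar instance of these ideas. Up to constants it also follows from [11], and we give a short direct proof by forward and backward martingales [18]. The telescoping identity in Appendix C is familiar from load balancing [19]. The correction in DR-Ledger is modeled on doubly robust estimation [20], and the adversary of Theorem 3 builds on the orthogonal adversary of [9].

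## III. Model Description

There are $M\ge2$ servers, $N>M$ sensors and $T\ge2$ slots. The servers are the nodes of a connected undirected graph $G$ of diameter $D$. They know $G$, their own positions and $T$, and they share a random seed hidden from the environment. After each slot, neighbors exchange messages of any length. By flooding, an observation from slot $t$ is available at distance $d$ before slot $t+d$ begins. These assumptions on coordination are stronger than those of [1], while those on the rates are weaker.

In slot $t$ the environment chooses a context $x_t$ and mean rates $\mu_i(t)\in[0,1]$, and shows $x_t$ to all servers. Server $k$ selects a sensor $i^k(t)$ and observes its rate $a_{i^k(t)}(t)\in[0,1]$. Given the past and the current selections, the rates $a_i(t)$ are independent with means $\mu_i(t)$. As in [1], the means do not depend on the server. Let $\eta^k(t)$ be $0$ if server $k$ collides and $1$ otherwise.

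The servers know a finite class $\mathcal F$ of $[0,1]$-valued functions. We assume that a fixed, unknown $f^*\in\mathcal F$ satisfies
$$|f^*(x_t,i)-\mu_i(t)|\le 1/T\quad\text{for all } t,i,$$
and we put $L=1+\ln|\mathcal F|$. The tolerance allows discretization. Linear models with parameters and features in the $d$-dimensional unit ball have $L=O(d\ln T)$. A fixed schedule of means with $s$ single-sensor changes has $L=O((N+s)\ln(NT))$, with $x_t=t$.

Let $\bar\mu(t)=\frac1M\sum_k\mu_{i^k(t)}(t)\eta^k(t)$. The *reward regret* and *fairness regret* of [1] become
$$\mathrm{RR}_T=\sum_{t\le T}\Big(\max_{|S|=M}\sum_{i\in S}\mu_i(t)-M\bar\mu(t)\Big),$$
$$\mathrm{FR}_t=\sum_{k=1}^M|Y_k(t)|,\qquad Y_k(t)=\sum_{\tau\le t}\big(\mu_{i^k(\tau)}(\tau)\eta^k(\tau)-\bar\mu(\tau)\big).$$

A *selection rule* outputs a set $S_t$ of $M$ sensors. It uses $x_1,\dots,x_t$, its own part of the seed, and the (sensor, rate) pairs observed up to slot $t-D$. Every server can therefore compute $S_t$. Our algorithms choose a bijection from the servers to $S_t$.

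An *anonymous* environment is a randomized process that is told only the set of polled sensors after each slot. It may otherwise be adversarial. In this case the trajectory $(x_t,\mu(t),S_t,a(t))_{t\le T}$ is independent of the coins used for the bijections. A *reactive* environment is also told $i^1(t),\dots,i^M(t)$ after slot $t$. This covers, for example, traffic that depends on the service each server has received.

## IV. Algorithm Design

Both algorithms balance forecasts of the rates, and both must keep the forecast errors from accumulating at any one server.

### A. Delayed Forecasts of the Data Rates

Suppose a set $I_t$ of $n$ sensors is chosen before the rates of slot $t$ are drawn, and its rates arrive with delay $d\ge1$. We use exponential weights [21], with one copy per residue class modulo $d$ [22]:
$$\hat\mu_i(t)=\sum_{f\in\mathcal F}\pi_t(f)f(x_t,i),\qquad
\pi_t(f)\propto\exp\Big(-\frac1{2n}\sum_{\substack{\tau<t\\ \tau\equiv t\ (\mathrm{mod}\ d)}}\ \sum_{i\in I_\tau}\big(f(x_\tau,i)-a_i(\tau)\big)^2\Big).\tag{1}$$

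**Lemma 1.** *Let $E_t=\frac1n\sum_{i\in I_t}(\hat\mu_i(t)-\mu_i(t))^2$. In either kind of environment, and for all $u>0$,*
$$\mathbb E\sum_{t\le T}E_t\le2dL,\qquad \Pr\Big[\sum_{t\le T}E_t>4dL+8u\Big]\le e^{-u}.$$

### B. BalNet Algorithm

The basic unit is a *gate*. It receives numbers $v_t\in[-1,1]$ one at a time and answers each with a sign $s_t$. It keeps three points in $[0,2]$, initially independent and uniform.

A direction $\sigma\in\{\pm1\}$ is *allowed* for a point $X$ if $X+\sigma v_t\in[0,2]$. Every point has at least one allowed direction. Let $m$ be the number of points that have two. The gate draws one of the following moves.

- *Triple moves.* If $m\in\{1,2\}$, fix a triple of allowed directions that are not all equal, and give it probability $m/6$. If $m=3$, give each of $(1,-1,1)$ and $(-1,1,-1)$ probability $1/4$.
- *Single moves.* For each allowed pair of a point and a direction, move only that point, with probability $1/3$ minus the probability that triple moves already give to the pair.

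These probabilities are nonnegative and sum to $\frac m6+\frac{3+m}3-\frac m2=1$. A point moving in direction $\sigma$ is displaced by $\sigma v_t$. The answer $s_t$ is the sum of the directions used, which is always $\pm1$.

**Lemma 2.** *For fixed sequences $v_t\in[-1,1]$ and $\Delta_t\in\mathbb R$ and every $n$, we have $\mathbb E s_t=0$ and*
$$\mathbb E\Big(\sum_{t\le n}s_t\Delta_t\Big)^2\le72\Big(1+\sum_{t\le n}(\Delta_t-v_t)^2\Big).$$

So a gate that sees only forecasts $v_t$ also balances the unseen values $\Delta_t$.

The cube of a connected graph has a Hamiltonian path [23]. We can thus number the servers so that consecutive ones are within distance $3$ in $G$. Take $M$ wires, with wire $k$ ending at server $k$. A gate on wires $(k,l)$ may exchange the sensors they carry. Its *averaging matrix* replaces coordinates $k$ and $l$ by their mean. The gates are arranged in two stages.

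1. Repeat the sweep $(1,2),(2,3),\dots,(M-1,M)$ until the product of the averaging matrices is within $1/T$ of $\mathbf 1\mathbf 1^\top/M$ in operator norm. These gates have delay $D$. Finitely many sweeps suffice, because a sweep is a product of orthogonal projections whose common fixed vectors are the constants.
2. Apply layers $j=J,J-1,\dots,1$, where $J=\lfloor\log_2M\rfloor$. The *blocks* of layer $j$ are the sets $\{(b-1)2^j+1,\dots,b2^j\}$ with $b2^j\le M$. A block has a gate $(k,k+2^{j-1})$ for each $k$ in its first half. These gates have delay $\min\{D,3\cdot2^j\}$.

Every gate has its own points and coins. It also has its own forecaster (1), run with its delay on the two sensors that enter it.

**Algorithm 1: BalNet at server $k$ in slot $t$**

1. Place the sensors of $S_t$ on the wires in increasing order.
2. Process, in order, all first-stage gates and all gates of blocks containing $k$. If a gate's wires carry sensors $i$ and $i'$, give it $v_t=\hat\mu_i(t)-\hat\mu_{i'}(t)$, and exchange the sensors if $s_t=-1$.
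3. Select the sensor on wire $k$ and flood its observed rate.

### C. DR-Ledger Algorithm

A reactive environment can infer the direction in which an algorithm is steering, and can align the forecast errors with it. DR-Ledger steers gently, measures the effect of such alignment, and enters it in a ledger. Set
$$\ell=\ln(MT),\quad K=\sqrt{D\ell(L+\ell)},\quad \gamma=\frac{\ell}{2K},\quad R=(T/M)^{1/4}+256K,\quad B=36R\arctan(\gamma R).$$
The steering function is the continuous odd function
$$\psi(z)=\frac1R\tan\frac{z}{36R}\ \text{ for }|z|\le B,\qquad \psi(z)=\gamma\,\mathrm{sgn}(z)\ \text{ for }|z|>B.$$

**Algorithm 2: DR-Ledger at every server in slot $t$**

1. Compute $S_t$ and the forecasts (1) with $I_t=S_t$ and $d=D$. For $i\in S_t$ put $p_i(t)=\hat\mu_i(t)-\frac1M\sum_{j\in S_t}\hat\mu_j(t)$.
2. For all $k$, compute the ledger
$$\tilde W_k(t)=\sum_{\tau<t}p_{i^k(\tau)}(\tau)-\sum_{\tau\le t-D}c_k(\tau)q_\tau,\qquad q_\tau=\frac1M\sum_{i\in S_\tau}p_i(\tau)\big(a_i(\tau)-\hat\mu_i(\tau)\big).$$
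3. Let $\theta_t$ be the smallest root of $\sum_k\psi(\tilde W_k(t)-\theta)=0$, and put $c_k(t)=\psi(\tilde W_k(t)-\theta_t)$.
4. With fresh shared coins, draw a bijection such that $\Pr[i^k(t)=i]=\big(1-c_k(t)p_i(t)\big)/M$.
5. Select the assigned sensor and flood its observed rate.

The matrix in step 4 is doubly stochastic, since $\sum_kc_k=\sum_ip_i=0$ and $|c_kp_i|\le1$. The required random bijection exists by the Birkhoff–von Neumann theorem. All servers compute the same one.

### D. Regret Analysis

The following theorems hold in the model of Sec. III, for every connected network and every selection rule.

**Theorem 1.** *BalNet polls exactly $S_t$ in each slot, with no collision. In every anonymous environment and for every $t\le T$,*
$$\mathbb E\,\mathrm{FR}_t\le37M\sqrt{L\log_2(2D)}.$$

The network matters so little because the last gates join nearby servers and use fresh data. Early gates use old data, but later gates spread their errors over many servers.

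**Theorem 2.** *DR-Ledger polls exactly $S_t$ in each slot, with no collision. There is an absolute constant $C$ such that, in every reactive environment,*
$$\mathbb E\max_{t\le T}\mathrm{FR}_t\le172\,M^{3/4}T^{1/4}+CM\sqrt{D\ell(L+\ell)},\qquad\ell=\ln(MT).$$

The exponent arises as follows. Holding a ledger within $O(R)$ takes steering of typical size $1/R$. Observation noise enters the ledger only after multiplication by the steering, so it contributes $\sqrt{T/M}/R$. The two terms agree at $R=(T/M)^{1/4}$. For fixed $M$ and $D$, the rate stays $T^{1/4}$ even if $L$ grows like $\sqrt T/\ln T$.

Under both algorithms the reward regret is that of the selection rule. For completeness, we record one rule, adapted from [24], [25]. Using (1) with $I_t=S_t$ and $d=D$, let $\nu\in(0,1]^N$ maximize $\sum_i(\nu_i\hat\mu_i+\beta^{-1}\ln\nu_i)$ subject to $\sum_i\nu_i=M$. Draw $S_t$ with inclusion probabilities $\nu_i$.

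For an optimal set $S^*$, first-order optimality gives
$$\sum_{i\in S^*}\hat\mu_i-\sum_i\nu_i\hat\mu_i\le\frac N\beta-\sum_{i\in S^*}\frac1{\beta\nu_i}.$$
With $r=\mu-\hat\mu$, we have $r_i\le\frac1{\beta\nu_i}+\frac\beta4\nu_ir_i^2$ and $-\nu_ir_i\le\frac{\nu_i}\beta+\frac\beta4\nu_ir_i^2$. The expected regret of a slot is thus at most $2N/\beta+\frac\beta2\sum_i\nu_ir_i^2$. Lemma 1 with $\beta=\sqrt{2NT/(MDL)}$ gives, in either kind of environment,
$$\mathbb E\,\mathrm{RR}_T\le3\sqrt{MNDLT}.\tag{2}$$

## V. Lower Bounds

Both lower bounds apply to randomized, centralized algorithms, and hence to every network. The first also allows an algorithm to collide or to select poor sensors on purpose.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For all $N>M\ge2$ there is a class of $2^M$ models such that, for every $T\ge CM$ and every algorithm, some reactive environment with Bernoulli rates gives*
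$$\mathbb E\,\mathrm{FR}_T\ge cM^{3/4}T^{1/4}\qquad\text{or}\qquad\mathbb E\,\mathrm{RR}_T\ge cM^{1/4}T^{3/4}.$$

Fix the network, $N$, and a class size of at least $2^M$, and consider algorithms with $O(\sqrt T)$ reward regret. By Theorems 2 and 3 and (2), for all large $T$ their optimal worst-case fairness regret in reactive environments is
$$\Theta\big(M^{3/4}T^{1/4}\big),$$
with absolute constants. The worst case here is over classes of that size.

**Theorem 4.** *For every $n\le T$ there is a class of $2^n$ models, each defining an anonymous environment in which $\{1,\dots,M\}$ is always an optimal set, with the following property. Any algorithm with zero reward regret in all these environments has $\mathbb E\,\mathrm{FR}_T\ge M\sqrt n/56$ in one of them.*

## VI. Conclusion

When time-varying rates come from a fixed finite class, networked servers can equalize their cumulative means to well within the $\sqrt T$ noise of their observations, without changing the polled sensors. Fairness regret is bounded in anonymous environments and has worst-case order $T^{1/4}$ in reactive ones. We have not determined whether the factor $\sqrt{\log 2D}$ in Theorem 1 or $\sqrt D$ in Theorem 2 is needed. The exact dependence on $M$ in reactive environments with fewer than $2^M$ models is also open.

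## Appendix A: Proof of Lemma 1

In slot $t$ use the inner product $\langle y,z\rangle=\frac1n\sum_{i\in I_t}y_iz_i$. The map $z\mapsto e^{-\|z-a\|^2/2}$ is concave on $\|z-a\|\le1$. Hence
$$\|\hat\mu-a\|^2\le-2\ln\sum_f\pi_t(f)e^{-\|f-a\|^2/2}.$$
The right side telescopes within a residue class. Its sum there is at most the loss of $f^*$ plus $2\ln|\mathcal F|$. Also $\|f^*-a\|^2\le\|\mu-a\|^2+2/T$. With $X_t=2\langle\hat\mu-\mu,a-\mu\rangle$, we obtain
$$\sum_t(E_t-X_t)=\sum_t\big(\|\hat\mu-a\|^2-\|\mu-a\|^2\big)\le2d\ln|\mathcal F|+2\le2dL.$$
Each $X_t$ has conditional mean zero, which gives the first claim.

Since $|X_t|\le2\sqrt{E_t}$, Hoeffding's lemma shows that $\exp\sum_t(X_t/4-E_t/8)$ is a supermartingale. Therefore $\mathbb E\exp(\sum_tE_t/8)\le e^{dL/2}$. Markov's inequality gives the second claim. ∎

## Appendix B: Proof of Lemma 2

Follow one of the three points. Let $X_t$ be its position and $\zeta_t\in\{0,\pm1\}$ its direction, so $X_t=X_{t-1}+\zeta_tv_t$. Given the whole past, each allowed direction has probability exactly $1/3$. The point is therefore a Markov chain on its own.

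If $X_{t-1}$ is uniform, then $(X_{t-1},\zeta_t,X_t)$ and $(X_t,-\zeta_t,X_{t-1})$ have the same law. By induction every $X_t$ is uniform, and $\mathbb E\zeta_t=0$.

Let $P_t$ be the transition operator and $b_t(x)=\mathbb E[\zeta_t\mid X_{t-1}=x]$, so $|b_t|\le1/3$. The point rests with probability at least $1/3$, so $P_t=\frac13I+\frac23Q_t$ for a Markov operator $Q_t$. The function $u_t=\frac34\sum_{j\ge0}(-Q_t/2)^jb_t$ satisfies $(I+P_t)u_t=b_t$ and $|u_t|\le1/2$. Define
$$A_t^{\pm}=\zeta_t\pm\big(u_t(X_{t-1})+u_t(X_t)\big).$$
Then $|A_t^\pm|\le2$ and $\zeta_t=(A_t^++A_t^-)/2$. We have $\mathbb E[A_t^-\mid X_{t-1}]=0$, and the reversal symmetry gives $\mathbb E[A_t^+\mid X_t]=0$. By the Markov property, the $A_t^-$ are forward martingale differences and the $A_t^+$ are backward martingale differences. Each family is thus orthogonal.

Put $r_t=\Delta_t-v_t$. It follows that $\|\sum_tr_t\zeta_t\|_{L^2}\le2(\sum_tr_t^2)^{1/2}$. Adding the three points gives $\mathbb E(\sum_tr_ts_t)^2\le36\sum_tr_t^2$. Finally, $\sum_ts_tv_t$ is the total displacement of the three points, so its absolute value is at most $6$. The lemma follows from $(y+z)^2\le2y^2+2z^2$. ∎

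## Appendix C: Proof of Theorem 1

*Implementation.* Sensors entering a block of layer $j$ are polled by servers of that block. Their rates reach the whole block within $\min\{D,3\cdot2^j\}$ slots. The inputs of the block depend only on the first stage and on larger blocks containing it. By induction, all servers of a block evaluate its gates identically. The selections therefore form the permutation of $S_t$ computed by the full network.

*Error decomposition.* Number the gates $e=1,\dots,n$ in order of execution. For gate $e$ on wires $(k,l)$, let $d_e$ be its delay and $z_e=(\mathbf e_k-\mathbf e_l)/\sqrt2$. Its averaging matrix is $\Pi_e=I-z_ez_e^\top$. Put $A_e=\Pi_n\cdots\Pi_{e+1}$, with $A_n=I$.

Let $y^e(\tau)$ list the true means on the wires after gate $e$ in slot $\tau$, and let $\Delta_e(\tau)=y_k^{e-1}(\tau)-y_l^{e-1}(\tau)$. Then
$$y^e(\tau)=\Pi_ey^{e-1}(\tau)+s_e(\tau)\Delta_e(\tau)z_e/\sqrt2.$$
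Writing $\xi_e=\sum_{\tau\le t}s_e(\tau)\Delta_e(\tau)$, we get
$$Y(t)=\Big(A_0-\frac{\mathbf 1\mathbf 1^\top}M\Big)\sum_{\tau\le t}y^0(\tau)+\frac1{\sqrt2}\sum_e\xi_eA_ez_e.\tag{3}$$
By the choice of the first stage, the first term has Euclidean norm at most $\sqrt M$.

Condition on the whole trajectory of the environment and on the coins of gates $1,\dots,e-1$. This fixes all inputs and forecasts of gate $e$. By anonymity, it does not change the law of that gate's coins. Lemma 2 shows that $\xi_e$ has conditional mean zero, so the $\xi_e$ are orthogonal. The gate's forecaster satisfies $(\Delta_e-v_e)^2\le4E_\tau$. Lemmas 1 and 2 now give
$$\mathbb E\xi_e^2\le72(1+8d_eL)\le648\,d_eL.$$
So the second term of (3) has mean squared norm at most $324L\sum_ed_ew_e$, where
$$w_e=\|A_ez_e\|^2=\|A_e\|_F^2-\|A_{e-1}\|_F^2.$$

*Summing the weights.* Let $\mathcal P_j$ be the partition of the wires into maximal blocks of size at most $2^j$, counting singletons as blocks. By induction on $j$, the product of the averaging matrices of the last $j$ layers averages over each cell of $\mathcal P_j$. Its squared Frobenius norm is $|\mathcal P_j|$.

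The weights in layer $j$ therefore sum to $|\mathcal P_{j-1}|-|\mathcal P_j|=\lfloor M/2^j\rfloor$. Those in the first stage sum to at most $|\mathcal P_J|-1\le J$. Hence
$$\sum_ed_ew_e\le D\log_2M+M\sum_{j\ge1}\min\{D2^{-j},3\}\le M(\log_2D+1)+M(3\log_2D+2)\le4M\log_2(2D),$$
where we used $D\le M$ and $D\log_2(M/D)\le M$. Since $\mathrm{FR}_t\le\sqrt M\|Y(t)\|_2$, we conclude that
$$\mathbb E\,\mathrm{FR}_t\le M+36M\sqrt{L\log_2(2D)}.\qquad∎$$

## Appendix D: Proof of Theorem 2

The parameters satisfy $\gamma^2\le1/(4D)$, $\gamma R\ge1$ and $28R\le B\le57R$. Define the undelayed ledger
$$W_k(t)=\sum_{\tau\le t}\omega_k(\tau),\qquad\omega_k(t)=p_{i^k(t)}(t)-c_k(t)q_t.$$
In slot $t$ use $\langle y,z\rangle=\frac1M\sum_{i\in S_t}y_iz_i$, and put
$$r=\mu-\hat\mu,\quad E_t=\|r\|^2,\quad V_t=\|p\|^2\le\tfrac14,\quad U_t=V_t+\langle p,r\rangle.$$
Then $|q_t|\le\sqrt{V_t}$, $|\omega_k|\le2$ and $\sum_kW_k(t)=0$. Moreover,
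$$|\tilde W_k(t)-W_k(t-1)|\le\gamma D/2\le1/(2\gamma).\tag{4}$$
Let $\mathbb E_t$ condition on everything before the bijection of slot $t$ is drawn. Each assignment probability is at most $2/M$, so
$$\mathbb E_t\omega_k=-c_kU_t,\qquad\mathbb E_t\omega_k^2\le6V_t,\qquad U_t\ge\frac{V_t-E_t}2,\qquad|U_t|\le\frac{3V_t+E_t}2.\tag{5}$$

*Step 1: the total steering is small.* Let $\rho(z)=\psi(z)^2+R^{-2}\le2\gamma^2$. Almost everywhere, $0\le\psi'\le\rho/36$, and so $|(\ln\rho)'|\le\gamma/18$. Consequently
$$\psi'(z')\le\rho(z)/18\quad\text{for almost all } z'\text{ with }|z'-z|\le2/\gamma.\tag{6}$$
Let $\Phi(z)=\int_0^z\psi$ and $\Psi_t=\min_\theta\sum_k\Phi(W_k(t)-\theta)$. Then $\Psi_0=0$ and $\Psi_t\ge0$.

Put $z_k=\tilde W_k(t)-\theta_t$ and $\rho_k=\rho(z_k)=c_k^2+R^{-2}$. By (4) and the monotonicity of $\psi$, the minimum defining $\Psi_{t-1}$ is attained at some $\theta^*$ within $1/(2\gamma)$ of $\theta_t$. Thus $y_k=W_k(t-1)-\theta^*$ satisfies $|y_k-z_k|\le1/\gamma$. Since $|\omega_k|\le1/\gamma$, (6) gives
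$$\Phi(y_k+\omega_k)-\Phi(y_k)\le\psi(y_k)\omega_k+\frac{\rho_k\omega_k^2}{36},\qquad|\psi(y_k)-c_k|\le\frac{\rho_k}{18\gamma}.$$
By (5) and $|c_k|\le\gamma$, the conditional mean of this increment is at most
$$-\frac{c_k^2(V_t-E_t)}2+\frac{\rho_k(9V_t+E_t)}{36}\le-\frac{c_k^2V_t}4+\frac1{4R^2}+\gamma^2E_t.$$
The sum of the increments over $k$ bounds $\Psi_t-\Psi_{t-1}$ from above. Summing over $t$ and applying Lemma 1 gives
$$\mathbb E\sum_{t,k}c_k(t)^2V_t\le M\big(T/R^2+2L\big).\tag{7}$$

*Step 2: the ledger tracks the true deviations.* With $\tilde r=r-\langle r,\mathbf 1\rangle\mathbf 1$, the increment of $Y_k-W_k$ in slot $t$ is
$$\big(\tilde r_{i^k(t)}+c_k\langle p,r\rangle\big)+c_k\langle p,a-\mu\rangle.$$
The first term has conditional mean zero and variance at most $2E_t$. Given the bijection, the second has mean zero and variance at most $c_k^2V_t/(4M)$, because the rates are independent. So $Y-W$ is a martingale. By Lemma 1 and (7),
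$$\mathbb E\sum_k\big(Y_k(T)-W_k(T)\big)^2\le5MDL+\frac T{4R^2}.$$
The Doob and Cauchy–Schwarz inequalities yield
$$\mathbb E\max_t\sum_k|Y_k(t)-W_k(t)|\le5M\sqrt{DL}+\frac{\sqrt{MT}}R.\tag{8}$$

*Step 3: the ledger stays bounded.* Let $h=B/8$, so $h\ge\max\{4,\,1/\gamma,\,768K\}$. The *range* of a vector is its largest entry minus its smallest.

Suppose that $W(t-1)$ has range at most $2B+3h$ and that $W_k(t-1)-W_l(t-1)\ge2B+h$. We claim that
$$c_k(t)-c_l(t)\ge\gamma/2.\tag{9}$$
By (4), $z_k-z_l\ge2B$ and $z$ has range at most $2B+B/2$. Since $\sum_j\psi(z_j)=0$, we have $\min z\le0\le\max z$. Hence $z_l\le B/2$ and $z_k\ge-B/2$. In addition, $z_k\ge B$ or $z_l\le-B$. Convexity of $\psi$ on $[0,B]$ gives $\psi(B/2)\le\gamma/2$, and (9) follows in both cases.

For fixed $k,l$, let $\chi_t$ be the indicator of (9) and $X_t=\chi_t(\omega_k(t)-\omega_l(t))$. By (5),
$$|X_t|\le4,\qquad\mathbb E_tX_t\le\gamma E_t-\chi_t\gamma V_t/4,\qquad\mathbb E_tX_t^2\le24\chi_tV_t.$$
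Take $\lambda=\gamma/96$. From $e^y\le1+y+y^2$ for $|y|\le1$ we get $\mathbb E_te^{\lambda(X_t-\gamma E_t)}\le1$. For each $t_0$, the maximal inequality for nonnegative supermartingales gives
$$\Pr\Big[\exists\,t_1:\sum_{t_0<t\le t_1}(X_t-\gamma E_t)\ge h/2\Big]\le e^{-\lambda h/2}\le e^{-2\ell}.\tag{10}$$
A union bound over $k,l,t_0$ shows that some event in (10) occurs with probability at most $1/T$. By Lemma 1, $\gamma\sum_tE_t\le4K\le h/2$ except with probability $1/T$.

Outside these two exceptional events, the range of $W$ never exceeds $2B+3h$. Suppose it first did so at time $t_1$, through $W_k-W_l$. Let $t_0$ be the earliest time such that $W_k-W_l\ge2B+h$ throughout $[t_0,t_1]$. At $t_0$ this difference is below $2B+h+4$. By (9), $\chi_t=1$ for $t_0<t\le t_1$. So $\sum_{t_0<t\le t_1}X_t>2h-4\ge h$, and an event in (10) occurs, a contradiction.

The entries of $W$ sum to zero, so with probability at least $1-2/T$ they always lie within $3B\le171R$ of zero. In every case $|W_k(t)|\le2T$. Together with (8),
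$$\mathbb E\max_t\mathrm{FR}_t\le171MR+4M+5M\sqrt{DL}+\sqrt{MT}/R.$$
Substituting $R=(T/M)^{1/4}+256K$ proves the theorem. ∎

## Appendix E: Proof of Theorem 3

*The class.* Choose $w_1,\dots,w_M$ with $\sum_iw_i=0$ and $1/2\le|w_i|\le1$. For this, use pairs $(1,-1)$ and, if $M$ is odd, one triple $(1,-\frac12,-\frac12)$. Put $w_i=0$ for $i>M$.

A context is either "off" or a vector $x\in\mathbb R^M$ with $\|x\|_1\le1$. For $g\in\{\pm1\}^M$ let
$$f_g(x,i)=\frac12+\frac{w_i}8\big(1+g^\top x\big)\in\Big[\frac14,\frac34\Big]\qquad(i\le M).$$
Let $f_g=0$ when $i>M$ or the context is off. The rates are Bernoulli with these means.

Call a slot *clean* if the servers select a permutation of $\{1,\dots,M\}$. While the context is not off, any other slot costs reward regret at least $1/4$. Set
$$\delta=\frac1{1088},\quad h=\lfloor(T/M)^{1/4}\rfloor,\quad\epsilon=\frac1{\sqrt{MT}},\quad H=\frac T{8h}.$$
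Choose $C$ so large that $h\ge2/\delta$.

*The contexts.* We first describe an environment that never switches off. Let $o_k(t)=\eta^k(t)\mathbb 1\{i^k(t)\le M\}$, and define
$$s_k(t)=o_kw_{i^k}-\frac1M\sum_lo_lw_{i^l},\qquad n_k(t)=s_k(t)+4\Big(o_k-\frac1M\sum_lo_l\Big).$$
Then $|s_k|\le2$ and $|n_k|\le6$. In a clean slot, $n_k=s_k=w_{i^k}$. Under model $g$, the quantity $8Y_k(t)$ equals
$$X_k^g(t)=\sum_{\tau\le t}\big(n_k(\tau)+s_k(\tau)\,g^\top x_\tau\big).$$

Split time into at most $2T/h^2$ epochs of at most $h^2$ slots. Let $u_k(t)$ be the sum of $n_k$ over the earlier slots of the current epoch. Let $\phi(0)=0$ and $\phi'(u)=\max\{-1,\min\{1,u/h\}\}$. The context is
$$x_t=\epsilon\,b(t),\qquad b_k(t)=-\phi'(u_k(t)).$$
It is valid because $\epsilon M\le1$. It depends only on past selections, and not on $g$. Put $Z_k=\sum_ts_k(t)b_k(t)$, and let $Q$ be the number of slots that are not clean.

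*Fairness forces $Z_k$ to be large.* The function $\phi$ is convex, with $\phi''=1/h$ on $(-h,h)$. Also $\mathbb 1\{|u|\le h-1\}\ge1-2|u|/h$. In a clean slot $1/4\le s_k^2\le1$, so
$$s_kb_k\ge\frac1{8h}-\frac{|u_k|}{4h^2}-\big(\phi(u_k+n_k)-\phi(u_k)\big).$$
In any other slot the left side is at least $-2$ and the right side is at most $7$. We sum over time and use $\phi(u)\le|u|$. With $u_k^{\rm end}$ the total of $n_k$ over an epoch,
$$(H-Z_k)_+\le\frac1{4h^2}\sum_t|u_k(t)|+\sum_{\rm epochs}|u_k^{\rm end}|+9Q.\tag{11}$$

Let $\mathcal A_g$ be the event that $\max_t\|X^g(t)\|_1\le\delta Mh$ and $Q\le\delta T/h$. Within an epoch, $u_k$ differs from the increment of $X_k^g$ by at most $2h^2\epsilon M\le2$. On $\mathcal A_g$, every vector $u(t)$ and $u^{\rm end}$ therefore has $\ell_1$ norm at most $2\delta Mh+2M\le3\delta Mh$. By (11),
$$\sum_k(H-Z_k)_+\le16\,\delta MT/h=128\,\delta MH.$$
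Define $\Gamma_k^g=|X_k^g(T)|+\epsilon(H-Z_k)_+$. Since $h\le8\epsilon H$, on $\mathcal A_g$ we have
$$\sum_k\Gamma_k^g\le136\,\delta M\epsilon H=M\epsilon H/8.$$
So on $\mathcal A_g$, at most $M/8$ servers have $\Gamma_k^g\ge\epsilon H$.

*Neighboring models cannot be told apart.* Let $g'$ be $g$ with coordinate $k$ flipped. On any fixed transcript, $|X_k^g(T)-X_k^{g'}(T)|=2\epsilon|Z_k|$. Hence $\Gamma_k^g+\Gamma_k^{g'}\ge2\epsilon H$.

The means under $g$ and $g'$ differ by at most $\epsilon/4$. Each observation thus has Kullback–Leibler divergence at most $(\epsilon/4)^2/(3/16)=\epsilon^2/3$. There are at most $MT$ observations, and the rule generating the contexts is the same under both models. The transcripts have divergence at most $1/3$, and total variation distance below $1/2$ by Pinsker's inequality. Therefore
$$\Pr\nolimits_g[\Gamma_k^g\ge\epsilon H]+\Pr\nolimits_{g'}[\Gamma_k^{g'}\ge\epsilon H]\ge1/2.$$
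For uniform $g$, the expected number of servers with $\Gamma_k^g\ge\epsilon H$ is thus at least $M/4$. This number is at most $M/8$ on $\mathcal A_g$ and at most $M$ otherwise. So some $g$ has $\Pr_g[\mathcal A_g^c]\ge1/8$.

*Stopping.* Fix this $g$. Let the environment switch off permanently after the first slot with $\|X^g(t)\|_1>\delta Mh$, which freezes the fairness regret. Couple this run with the one above until that slot.

On $\mathcal A_g^c$, either such a slot occurs and $\mathrm{FR}_T>\delta Mh/8$, or the runs coincide and $\mathrm{RR}_T>\delta T/(4h)$. One of these cases has probability at least $1/16$. Both regrets are nonnegative, so
$$\mathbb E\,\mathrm{FR}_T\ge\frac{\delta Mh}{128}\qquad\text{or}\qquad\mathbb E\,\mathrm{RR}_T\ge\frac{\delta T}{64h}.$$
The theorem follows from $\frac12(T/M)^{1/4}\le h\le(T/M)^{1/4}$. ∎

## Appendix F: Proof of Theorem 4

Take $w$ as in Appendix E and $x_t=t$. For $g\in\{\pm1\}^n$, let $f_g(t,i)=\frac12+g_tw_i/4$ when $t\le n$ and $i\le M$, and $f_g(t,i)=0$ otherwise. The rates are Bernoulli.

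Zero reward regret forces the first $n$ slots to be clean. Hence $Y_k(T)=\frac14\sum_{t\le n}g_tw_{i^k(t)}$. For uniform $g$, the sign $g_t$ is independent of the past and of the selections in slot $t$. So $Y_k$ is a martingale with conditionally symmetric increments of size between $1/8$ and $1/4$.

It follows that $\mathbb EY_k(T)^2\ge n/64$ and $\mathbb EY_k(T)^4\le3n^2/256$. By Hölder's inequality,
$$\mathbb E|Y_k(T)|\ge\frac{(\mathbb EY_k(T)^2)^{3/2}}{(\mathbb EY_k(T)^4)^{1/2}}\ge\frac{\sqrt n}{56}.$$
Sum over $k$ and choose a model $g$ that attains at least the average. ∎
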